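# Linear Convergence of the Natural Gradient Algorithm on Convex Quadratic Problems with an Active Linear Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akimoto and Shirakawa derived the natural gradient for Gaussian distributions truncated to a half-space. They proved that the resulting infinite-population algorithm with volume-based weights converges linearly on the sphere function, provided that the boundary passes through the unconstrained minimizer. We analyze the same algorithm when the constraint cuts this minimizer off. For every dimension $d\ge2$, learning rate $\bar\eta\in(0,1/2]$ and initial Gaussian, we prove convergence to the constrained optimum at rate $O(e^{-c\bar\eta t})$, where $c>0$ is an absolute constant. In contrast to the known case, the condition number of the covariance matrix diverges exponentially, and the expected optimality gap cannot decay at a geometric rate better than $\sqrt{1-\bar\eta}$. For sufficiently large $d$, this is the exact rate. The results extend to all strictly convex quadratic functions with one linear constraint that excludes their minimizer.

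## 1 Introduction

The covariance matrix adaptation evolution strategy (CMA-ES) [11] minimizes a black-box function by adapting the mean $m$ and the covariance matrix $C$ of a Gaussian distribution. Its rank-$\mu$ update is a natural gradient step [2], and information-geometric optimization (IGO) [14] turns this observation into a design principle. Akimoto [1] weighted each point by the volume of its sublevel set and proved that the infinite-population algorithm converges linearly on unconstrained convex quadratics. For quantile-based weights, again without constraints, Kimura and Akimoto [12] proved convergence of the mean under an assumption on the condition number of $C$.

Less is known under constraints. Arnold [4] and Chotard et al. [8] studied isotropic strategies that resample infeasible points, for a linear objective and a linear constraint. Atamna et al. [6] obtained linear convergence with an augmented Lagrangian, conditional on the stability of a Markov chain.

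The closest work is that of Akimoto and Shirakawa [3]. Since resampling truncates the Gaussian, they computed the natural gradient on the truncated family. They then minimized the sphere function on $\{\langle x,v\rangle\ge\alpha\}$ with the weight of [1]. For $\alpha=0$ the weight is quadratic, so the iteration coincides with the unconstrained one. Consequently $\mathrm{Cond}(C)\to1$, and $m$ and $C$ converge with ratio $1-\bar\eta$ for learning rates $\bar\eta\in(0,1/2]$ [3, Theorem 2].

At $\alpha=0$, however, the constraint does not move the optimum. For $\alpha>0$ the weight is not quadratic and the reduction fails. Replacing it by the quadratic fitness value sends the mean to the infeasible origin, as noted in [3, Section 5]. We know of no convergence theorem for the algorithm of [3] with $\alpha>0$.

In this paper we prove global linear convergence for every $\alpha>0$, with the same weight, step-size rule and range of learning rates (Theorem 1). In high dimension we also determine the exact rate (Theorem 2). Section 2 recalls the algorithm. Section 3 expresses its update in coordinates adapted to the constraint. Section 4 states and proves the theorems, and Section 5 discusses their consequences and limits.

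**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for an $L^p$ norm, and $r_\pm=\max(\pm r,0)$. Throughout, $\gamma=1/d$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute, apart from dependence on a fixed exponent $p$. Those in $O_*(\cdot)$ may depend on everything except the iteration. The letter $c$ denotes small positive absolute constants. A superscript $+$ marks the next iterate, and in proofs we write the iteration index as a subscript.

## 2 IGO with Truncated Gaussian Distributions

**Formulation.** We minimize $f(x)=g(|x|^2)$, with $g$ strictly increasing, on $\mathrm X=\{x\in\mathbb R^d:\langle x,v\rangle\ge\alpha\}$, where $|v|=1$ and $\alpha>0$. The optimum is $x^*=\alpha v$. The search distribution is $\mathcal N(m,C)$ conditioned on $\mathrm X$. Following [1, 3], the weight is $-U$, where
$$U(x)=\mu_{\rm Leb}[y\in\mathrm X:f(y)\le f(x)]^{2/d}.\tag{1}$$
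Let $(\delta m,\delta C)$ be the natural gradient of $-\mathbb E[U]$ for the Fisher metric of the truncated family. The algorithm of [3, Theorem 2] is
$$m^+=m+\eta\,\delta m,\qquad C^+=C+\eta\,\delta C,\qquad \eta=\frac{\bar\eta}{\lambda_{\max}(-C^{-1/2}\,\delta C\,C^{-1/2})}.\tag{2}$$

**Natural Gradient.** We use the known identification of natural gradients on exponential families with least-squares fits; see [13].

**Proposition 1.** *Let $R$ be the least-squares approximation of $U$, under the search distribution, by a polynomial of degree at most two. Then*
$$\delta m=-C\nabla R(m),\qquad \delta C=-C(\nabla^2R)C.\tag{3}$$

*Proof.* The score of a tangent vector $(\dot m,\dot C)$ is the centered version of
$$\dot m^TC^{-1}(x-m)+\tfrac12(x-m)^TC^{-1}\dot CC^{-1}(x-m).$$
These scores are exactly the centered quadratics, and the Fisher metric is their $L^2$ inner product. Hence the natural gradient has score $\mathbb E R-R$. Comparing coefficients gives (3). ∎

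**Invariance.** By (3), the iteration (2) is unchanged when $U$ is multiplied by a positive constant, and it commutes with invertible affine maps. Our results therefore cover every increasing transform of a strictly convex quadratic whose minimizer lies outside the half-space. For $d=1$ we have $U=(x-\alpha)^2$, and both $m-x^*$ and $C$ are multiplied by $1-\bar\eta$ at each step. From now on $d\ge2$.

## 3 Natural Gradient under an Active Constraint

Move the origin to $x^*$ and write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, so that $\mathrm X=\{s\ge0\}$. Then $f$ is an increasing function of
$$h(x)=\alpha s+|x|^2/2.$$
On $\mathrm X$ we have $|x|^2\le2h$ and $|\nabla h|^2=\alpha^2+2h$. Write $U=\phi(h)$ and $\chi=h\phi''/\phi'$, so that
$$\nabla U=\phi'\nabla h,\qquad\nabla^2U=\phi'\,(I+\chi\nabla h\nabla h^T/h).\tag{4}$$

**Lemma 1.** *We have $\gamma\alpha^2/(\alpha^2+2h)\le\chi\le\gamma$. In particular, $U$ is convex. Moreover, $h\chi'(h)$ is bounded and tends to $0$ as $h\to0$.*

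*Proof.* Let $\omega$ be the volume of the unit ball of $\mathbb R^{d-1}$. The sublevel set has volume
$$V(h)=\omega2^{(d-1)/2}h^{(d+1)/2}\int_0^1(1-u)^{(d-1)/2}(\alpha^2+2hu)^{-1/2}\,du.$$
Thus $p:=h\phi'/\phi=2\gamma hV'/V$ lies in $[1,1+\gamma]$ and is smooth up to $h=0$. After substituting $\log u$ for $u$, the integrand is log-concave in $(\log h,\log u)$. Marginals of log-concave functions are log-concave [15], so $p$ is nonincreasing. Hence $\chi=p-1+hp'/p\le\gamma$.

The volume is homogeneous of degree $d$ in $\alpha$ and the radius $(\alpha^2+2h)^{1/2}$. Euler's identity gives
$$(\alpha^2+2h)V'=dV+\alpha\omega(2h)^{(d-1)/2}.$$
Differentiating and using $\chi=hV''/V'+(2\gamma-1)hV'/V$, we obtain
$$\chi=\frac{d-1-(d-2)p}{2}\left(1-\frac{2h}{p(\alpha^2+2h)}\right).$$
The two factors are at least $\gamma$ and $\alpha^2/(\alpha^2+2h)$, respectively. The last claim follows from this formula and $hp'=p(\chi-p+1)$. ∎

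Under the search distribution, $s$ has a law $P_0$ with density proportional to $e^{-As-Bs^2/2}$ on $[0,\infty)$, where $B=1/C_{ss}$ and $A=-Bm_s$. Moreover,
$$y=a+bs+z,\qquad z\sim\mathcal N(0,S)\ \text{independent of }s.$$
Thus $C=(1,b)(1,b)^T/B+\mathrm{diag}(0,S)$. The mode of the search distribution is $\hat x=(\hat s,\hat y)$, with $\hat s=(m_s)_+$ and $\hat y=a+b\hat s$. Put
$$\hat h=h(\hat x),\quad J=\mathbb Eh,\quad\mu=\mathbb Es,\quad n^2=1+|b|^2,\quad Y=b^TS^{-1}b,\quad D=Y/B.$$
The number $D=C_{ss}(C^{-1})_{ss}-1$ measures the correlation between $s$ and $y$. Let $\partial$ denote differentiation along $(1,b)$.

The measures in the next lemma are instances of the distributional transformations of Goldstein and Reinert [10]. To estimate them we use the inequalities of Carbery and Wright [7]: under any log-concave probability measure, a nonzero polynomial $q$ of degree at most $j$ satisfies $\|q\|_p\lesssim\|q\|_1$ and $\Pr[|q|\le\varepsilon\|q\|_1]\lesssim\varepsilon^{1/j}$, with constants depending only on $j$ and $p$.

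**Lemma 2.** *Let $\Pi_i$ be the projection in $L^2(P_0)$ onto polynomials of degree at most $i$. There are probability measures $P_1,P_2$ on $(0,\infty)$ such that $(\Pi_i\psi)^{(i)}=\mathbb E_i\psi^{(i)}$ whenever $\psi\in L^2(P_0)$ is smooth and $\psi^{(i)}$ is nonnegative or $P_i$-integrable. For $i=0,1,2$, let $\mathbb E_i$ refer to $s\sim P_i$ with $z$ independent. Then:*

1. *For $p<\infty$, we have $\|s-\hat s\|_p\lesssim B^{-1/2}$, $\|s\|_p\lesssim\mu$ and $\|h/J\|_p+\|\log(h/J)\|_p\lesssim1$.*
2. *For $0<p<i+1$, we have $\|\mu/s\|_p\lesssim1$.*
3. *The densities satisfy $p_1^2\lesssim p_0p_2$.*

*Proof.* Let $s_0,\dots,s_i$ be independent with law $P_0$, and let $\Delta$ be their Vandermonde determinant. Let $\pi$ be independent and uniform on the simplex. Define $P_i$ as the law of $s=\sum\pi_js_j$ after weighting by $\Delta^2/\mathbb E\Delta^2$.

By Cramer's rule and the Andréief identity, the leading coefficient of $\Pi_i\psi$ is the weighted mean of the divided difference $\psi[s_0,\dots,s_i]$. The Hermite–Genocchi formula $i!\,\psi[s_0,\dots,s_i]=\mathbb E_\pi\psi^{(i)}(s)$ gives the identity.

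The weight is bounded in every $L^p$ by [7]. By Hölder's inequality, it suffices to prove items 1 and 2 without it. Given $\pi$, the law of $s$ is log-concave, with mean $\mu$ and between one third and all of the variance of $P_0$. So $\mathbb E[h\mid\pi]\in[J/3,J]$. Item 1 follows from [7] and the Gaussian tails of $P_0$ around $\hat s$. Item 2 follows from $s\ge\prod(\pi_js_j)^{1/(i+1)}$ and $P_0(s\le\varepsilon\mu)\lesssim\varepsilon$.

Item 3 uses only log-concavity. Rescale $P_0$ to unit variance, and by reflection assume $s\ge\nu$, the median. Put $F=P_0([s,\infty))$. We use the standard facts that $p_0\le1$, that $p_0(\nu)\gtrsim1$, and that $p_0/F$ is nondecreasing. They give
$$p_1(s)=\mathbb E[(s_1-s_0);\ s_0<s<s_1]\lesssim(1+s-\nu)F.$$
For $i=2$, the density of $\sum\pi_js_j$ given the $s_j$ is a tent function, so
$$p_2(s)\asymp\mathbb E\big[|\Delta|\min\{(s-s_0)(s_2-s_1),(s_2-s)(s_1-s_0)\}_+;\ s_0<s_1<s_2\big].$$
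Restrict $s_0$ below the $1/8$ quantile, $s_1$ between the $1/4$ and $3/8$ quantiles, and $s_2$ above $s+cF/p_0(s)$. The last event has probability at least $F/2$, since log-concavity gives $p_0\lesssim p_0(s)$ on $[s,\infty)$. On this region $|\Delta|\gtrsim(1+s-\nu)^2$. The minimum is $\gtrsim F/p_0(s)$, because $F/p_0(s)\lesssim1$. Hence $p_2(s)\gtrsim(1+s-\nu)^2F^2/p_0(s)$. ∎

Define
$$\begin{gathered}H=\mathbb E_2\partial^2U,\qquad w=\mathbb E_1\partial\nabla_yU,\qquad K=\mathbb E_0\nabla_y^2U,\\ G_0=\mathbb E_1\partial U-H\,\mathbb E_1s,\qquad L_0=\mathbb E_0\nabla_yU-\mu w.\end{gathered}\tag{5}$$
The quadratics split orthogonally into quadratics in $s$, products of an affine function of $s$ with a linear function of $z$, and centered quadratic forms in $z$. Gaussian integration by parts and Lemma 2 therefore give
$$R=\text{const}+G_0s+\tfrac12Hs^2+\langle L_0+sw,z\rangle+\tfrac12z^TKz.\tag{6}$$

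To describe a step, put $M=\eta C^{1/2}(\nabla^2R)C^{1/2}$ and
$$\begin{gathered}\zeta=\eta H/B,\quad\kappa=1/(1-\zeta),\quad k=\kappa-1=\kappa\zeta,\quad T=\eta S,\quad\theta=\|T\|,\\ \hat K=K+kww^T/H,\quad G=G_0+H\hat s,\quad L=L_0+\hat sw,\quad\delta_0=-\eta G/B.\end{gathered}$$
Up to orthogonal similarity, $M$ has diagonal blocks $\zeta$ and $\eta S^{1/2}KS^{1/2}$, and off-diagonal block $\eta B^{-1/2}S^{1/2}w$. Since $H>0$, the step size in (2) is positive and finite, and $C^+\succeq(1-\bar\eta)C$.

**Proposition 2.** *Let $R$ be any quadratic of the form (6) with $H>0$ and $K\succ0$, and let $\eta>0$ satisfy $M\preceq I/2$. A step of size $\eta$ along (3) gives*
$$\begin{gathered}B^+=\kappa B=B+\kappa\eta H,\qquad A^+=A+\kappa\eta G_0,\qquad S^+=S-\eta S\hat KS,\\ b^+=b-\kappa Tw,\qquad a^+=a-T(L_0+kG_0w/H).\end{gathered}\tag{7}$$
*With $\delta=\hat s^+-\hat s$,*
$$\begin{aligned}\hat s^+&=\big(\hat s+\delta_0+(1-\zeta)(m_s-\hat s)\big)_+,\\ \hat x^+&=\hat x+\delta(1,b)-\big(0,\,T[L+\kappa(\delta-\delta_0)w]\big).\end{aligned}\tag{8}$$
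*Finally, put $W=w^TK^{-1}w$, $\Omega=(w-Kb)^TK^{-1}(w-Kb)$ and $\ell=1+kW/H$. Then*
$$\frac{Y^+-Y}{\eta}\le2\ell\left(\frac{|\kappa-\ell|}{\ell}\sqrt W+\sqrt\Omega\right)^2-\frac{\kappa^2W}{\ell},\tag{9}$$
*and the right side is at most $2\kappa\Omega$ if $W\le H$.*

*Proof.* In the coordinates $(s,z)$, the new mean is $\big(m_s-\eta(G_0+Hm_s)/B,\,-T(L_0+m_sw)\big)$. The new covariance has blocks $(1-\zeta)/B$, $-Tw/B$ and $S-\eta SKS$. Conditioning on $s$ gives (7), and substitution gives (8).

Schur complements are monotone, so $S^+\succeq S/2$. This means $\eta S^{1/2}\hat KS^{1/2}\preceq I/2$, whence $\eta S(S^+)^{-1}S\preceq\hat K^{-1}$. Put $e=\kappa w-\hat Kb$, so that $b^+=S^+S^{-1}b-\eta Se$. Expanding,
$$(Y^+-Y)/\eta\le-b^T\hat Kb-2\langle b,e\rangle+e^T\hat K^{-1}e=2e^T\hat K^{-1}e-\kappa^2w^T\hat K^{-1}w.$$
Now (9) follows from $\hat K^{-1}w=K^{-1}w/\ell$, $\hat K\preceq\ell K$ and the triangle inequality. If $W\le H$, then $\ell\le\kappa$. Cauchy–Schwarz bounds the first term of (9) by $2\kappa\big((\kappa-\ell)W/\ell+\Omega\big)$, and $2(\kappa-\ell)\le\kappa$ because $\kappa\le2$. ∎

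## 4 Study on the Spherical Problem with an Active Constraint

In the original coordinates, $J^t$ is the expected optimality gap $\mathbb E[|x|^2-\alpha^2]/2$ of a sample at iteration $t$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $\alpha>0$, $\bar\eta\in(0,1/2]$, $m^0\in\mathbb R^d$ and $C^0\succ0$. Then (2) is well defined, $C^t\succ0$ for all $t$, and*
$$|m^t-x^*|+\|C^t\|+J^t+\frac1{\mathrm{Cond}(C^t)}=O_*(e^{-c\bar\eta t}).$$
*Moreover, $\limsup_{t\to\infty}(J^t)^{1/t}\ge\sqrt{1-\bar\eta}$.*

**Theorem 2.** *There is an absolute constant $d_0$ such that, if in addition $d\ge d_0$, then*
$$\lim_{t\to\infty}(J^t)^{1/t}=\lim_{t\to\infty}\|C^t\|^{1/t}=\lim_{t\to\infty}\mathrm{Cond}(C^t)^{-1/t}=\sqrt{1-\bar\eta},\qquad\lim_{t\to\infty}\frac{v^TC^{t+1}v}{v^TC^tv}=1-\bar\eta.$$
*For all large $t$, the normalized distance $\beta^t=(\alpha-\langle v,m^t\rangle)/\sqrt{v^TC^tv}$ satisfies $\beta^t\asymp d$.*

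We first show that $C$ shrinks exponentially. The main difficulty is to exclude convergence to a non-optimal point. Away from the optimum, $R$ is close to the Taylor polynomial of $U$ at the mode. We show that steps based on this polynomial regularize the shape of $C$ and then decrease $\hat h$.

By scaling, assume $\alpha=1$. At each iteration, rescale $U$ so that $\mathbb E_0\phi'(h)=1$; this changes $\eta$ but not the iterates. Define the clock
$$\tau_t=1+\sum_{j<t}\eta_j.$$

### 4.1 A Priori Bounds

**Lemma 3.** *For $i=0,1,2$ and $p<\infty$, we have $\phi'(h)=1+O(\gamma)$ in $L^p(P_i)$. Moreover,*
$$I\preceq K\preceq(1+2\gamma)I,\qquad H\gtrsim n^2+\gamma/J,\qquad|w|^2\lesssim H,\qquad\zeta+\theta\gtrsim\bar\eta.\tag{10}$$
*For all large $t$, we have $\tau_t\ge e^{c\bar\eta t}$, $1/\mu_t\le e^{O_*(t)}$, and*
$$S\asymp I/\tau,\quad\theta\asymp\eta/\tau,\quad D\lesssim1,\quad n^2/B\lesssim1/\tau,\quad\|C\|\asymp1/\tau,\quad J\gtrsim d/\tau,\tag{11}$$
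$$\begin{gathered}\|x-\hat x\|_p=O_*(\tau^{-1/2}),\qquad J=O_*(\hat h+\tau^{-1/2}),\qquad|\hat x^+-\hat x|=O_*(\sqrt J),\\ (A_t)_+^2=O_*\Big(1+B_t\sum_{j<t}\eta_jJ_j\Big).\end{gathered}\tag{12}$$
*For each fixed $\varepsilon\in(0,1/2]$,*
$$\|\phi'(h)/h\|_{1+\varepsilon}=O_*\big(\tau(1+1/\mu)^\varepsilon\big).\tag{13}$$

*Proof.* By Lemma 1, $\phi'(h)/\phi'(J)$ lies between $1$ and $(h/J)^\gamma$. Lemma 2 gives the claim about $\phi'$. It also shows that $\phi'(h)\gtrsim1$ and $h\lesssim J$ hold with $P_2$-probability at least $1/2$.

The bound on $K$ follows from (4), and implies $\theta\le1/2$. Since $\partial h=1+\langle x,(1,b)\rangle$, we have $1\le2(\partial h)^2+4n^2h$. Together with $\chi/h\ge\gamma/h-2\gamma$, this gives $\partial^2U\gtrsim\phi'(n^2+\gamma/h)$, and hence the bound on $H$. For a unit vector $e$, convexity of $U$, Cauchy–Schwarz and $p_1^2\lesssim p_0p_2$ give $\langle e,w\rangle^2\lesssim H\,e^TKe$. So the off-diagonal block of $M$ is $O(\sqrt{\zeta\theta})$. As $\lambda_{\max}(M)=\bar\eta$, this proves (10).

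Now $I\preceq\hat K\lesssim I$, and (7) and (9) give
$$\eta\hat K\preceq(S^+)^{-1}-S^{-1}\preceq2\eta\hat K,\qquad B^+-B\gtrsim\eta,\qquad Y^+-Y\lesssim B^+-B.$$
Summing, and using $|b|^2\le\|S\|Y$ and $2J\ge\operatorname{Tr}S$, proves (11) with constants depending on the initial parameters. These constants become absolute once $\tau$ is large. We use the weaker version until $\tau\to\infty$ is established.

The first two bounds in (12) follow from (11) and Lemma 2. Next, $|\mathbb E_1\partial U|\lesssim1+n\sqrt J=O_*(\sqrt{HJ})$, so
$$|G|=O_*(\sqrt{HJ}+HB^{-1/2}),\qquad|L|\lesssim\sqrt J+\sqrt{H/B}.$$
In (8) we have $|\delta|\le|\delta_0|=O_*(\sqrt{J/H}+B^{-1/2})$. Since $\theta^2H/B=\theta\zeta\|S\|$, the third bound follows. The fourth follows from (7), $G_0\le\mathbb E_1\partial U$ and Cauchy–Schwarz.

Lemma 1 also gives $\phi'(h)\lesssim(h/\min(J,1))^\gamma=O_*((\tau h)^\gamma)$. Insert $h\ge s^\varepsilon(|y|^2/2)^{1-\varepsilon}$ into $h^{(\gamma-1)(1+\varepsilon)}$. The resulting power of $1/|y|$ is $2(1-\gamma)(1-\varepsilon^2)<d-1$, and the power of $1/s$ is less than $1$. Integrating first in $z$ and then in $s$ proves (13).

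By (11) and (12), the quantities $\tau,B,J$ and $A_+$ grow at most exponentially. So does $1/\mu$, since the density of $P_0$ gives $1/\mu\lesssim A_++\sqrt B$. Now $H\lesssim n^2+\mathbb E_2[\phi'/h]$. By (13), for every $\varepsilon'>0$,
$$B^+\le(1+N\eta/\tau)B+O_*(\eta\tau e^{\varepsilon't}),$$
where $N\ge1$ depends only on the constants in (11). Thus $B_t=O_*(\tau_t^{N+2}e^{\varepsilon't})$.

On the other hand, each step multiplies $B\tau$ by $\kappa(1+\eta/\tau)$. Since $\zeta+\theta\gtrsim\bar\eta$, this product grows exponentially. Taking $\varepsilon'$ small shows $\tau\to\infty$. Repeating the last argument with the absolute constants now available in (11) gives $\tau_t\ge e^{c\bar\eta t}$. ∎

### 4.2 The Model Step

Suppose $\hat h>0$. A *model step* is a step of Proposition 2 in which $R$ is the second-order Taylor polynomial of $U/\phi'(\hat h)$ at $\hat x$. Any $\eta>0$ with $M\preceq I/2$ is allowed. With $\chi=\chi(\hat h)$, its coefficients are
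$$\begin{gathered}G=\alpha+\hat s+\langle b,\hat y\rangle,\qquad L=\hat y,\\ H=n^2+\chi G^2/\hat h,\qquad w=b+\chi G\hat y/\hat h,\qquad K=I+\chi\hat y\hat y^T/\hat h.\end{gathered}\tag{14}$$
We mark its result by $\circ$. Put $\Lambda=5$ for $d\le3$ and $\Lambda=2+5\gamma$ for $d\ge4$. In both cases $\Lambda>2+4\gamma$.

**Lemma 4.** *A model step has the following properties.*

1. *$\|(C^\circ)^{-1}\|\le\|C^{-1}\|+2\eta(2+1/\hat h)$ and $\|(S^\circ)^{-1}\|\le\|S^{-1}\|+(2+4\gamma)\eta$.*
2. *$(D^\circ-4\gamma)_+\le(1-4\gamma\eta\lambda_{\min}(S))(D-4\gamma)_+$.*
3. *$\hat h^\circ\le(1+O_*(\theta))\hat h$. If $\mathrm{Cond}(S)\le\Lambda$ and $D\le4.1\gamma$, then*
$$\hat h^\circ\le\Big(1-c\min\big\{\theta,\ \eta(2+1/\hat h)/\|C^{-1}\|\big\}\Big)\hat h.$$

*Proof.* Item 1 follows from $(I-M)^{-1}\preceq I+2M$, since $S^{-1}$ is the $y$-block of $C^{-1}$.

For item 2, put $\rho=\chi|\hat y|^2/\hat h\le2\gamma$ and $Q=\chi(\alpha+\hat s)^2/((1+\rho)\hat h)$. From (14), $\Omega=\rho Q$ and $H-W=1+Q$. Proposition 2 gives $Y^\circ-Y\le4\gamma\kappa\eta H$, that is,
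$$D^\circ-4\gamma\le(1-\zeta)(D-4\gamma).$$
It remains to note that $\zeta\ge\eta|b|^2/B\ge\eta\lambda_{\min}(S)D$.

We prove item 3 in four steps.

*Step 1: reduction to the boundary.* Let $x(u)$ be the point in (8) with $\delta=u\delta_0$. By (8), the new mode is $x(u)$ for some $u\in[0,1]$, and one of $u=1$, $\hat s+u\delta_0=0$, $\hat s=0$ holds.

We have $x(1)=\hat x-\eta C\nabla h(\hat x)$. Since $\nabla^2R\succeq I$, also $\eta C\preceq I/2$. Therefore
$$h(x(1))\le\hat h-\tfrac34\eta(1+2\hat h)/\|C^{-1}\|.$$
If $\hat s=0$, then $x(u)$ is a convex combination of $x(1)$ and the boundary point $x(0)$. By convexity of $h$, it suffices to bound $h(x(u))$ when $u\in[0,1]$ and $\hat s=-u\delta_0=u\zeta G/H$.

*Step 2: the boundary step.* For the rest of this proof, rescale lengths, including $\alpha$, so that $2\hat h=1$. Put
$$\xi=2\chi G^2/H=1-n^2/H,\qquad\lambda=1+(1-u)k\xi.$$
Substituting $\hat y=a+\hat sb$ in (8) gives $x(u)=(0,a-T\nu)$, where
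$$\nu=\lambda a+e,\qquad e=k\big(1-u\zeta+u(1-u)\zeta\xi\big)Gb/H.$$
Let $\tilde G=\alpha+\langle a,b\rangle=G(1-u\zeta+u\zeta\xi)$. Then $|\tilde G|\le|G|$, and $e=\tilde k\tilde Gb/H$ for some $\tilde k\in[0,k]$. Furthermore,
$$N:=1-|a|^2=2\hat sG-\hat s^2n^2\ge\tfrac32u\zeta G^2/H\ge\tfrac{3d}8uk\xi.$$
Our choice of $\Lambda$ gives $(\Lambda-1)N\ge3uk\xi$. Since $uk\xi\le1\le\lambda$, it follows that
$$\lambda^2+\lambda(\Lambda-1)N\ge(1+k\xi)^2.\tag{15}$$
By Lemma 1 and $G^2\le n^2(1+\alpha^2)$,
$$G^2\le d\chi G^2+n^2=(d\xi/2+1-\xi)H.\tag{16}$$
Hence $|\nu|=O(\sqrt d)$, which proves the unconditional bound.

*Step 3: a criterion for descent.* Assume $\mathrm{Cond}(S)\le\Lambda$. We claim that $|a-T\nu|\le1-c\theta$ if some $\tilde\lambda\in[1,2]$ satisfies
$$\Gamma:=2\tilde\lambda^2+2\tilde\lambda(\Lambda-1)N-(\Lambda+1)|\nu-\tilde\lambda a|^2\ge0.01.\tag{17}$$
The vector $a-T\nu$ is a convex combination of $a$ and $a-T\nu/(2\theta)$, with weight $2\theta$ on the latter. So we may assume $\theta=1/2$. With $c_\pm=(\Lambda\pm1)/(4\Lambda)$, we then have
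$$|a-T\nu|\le|a-c_+\nu|+c_-|\nu|.$$
Using $\tilde\lambda\le2$,
$$\begin{aligned}2\Lambda\big[(1-c_-|\nu|)^2-|a-c_+\nu|^2\big]&=2\Lambda N+(\Lambda+1)\langle a,\nu\rangle-(\Lambda-1)|\nu|-\tfrac12|\nu|^2\\&\ge\frac{\Gamma+(\Lambda-1)(|\nu|-\tilde\lambda)^2}{2\tilde\lambda}.\end{aligned}$$
Positivity forces $c_-|\nu|<1$, because $|a-c_+\nu|\ge c_+|\nu|-1$. Factoring the difference of squares proves the claim.

*Step 4: verification of (17).* Suppose first that $d\ge9$, and take $\tilde\lambda=\lambda$. We have $k|b|^2/H\le\kappa\theta D\le4.1\gamma$. By (16),
$$|e|^2\le2.05\big(2\gamma+(1-2\gamma)k\xi\big)\le\frac{2.05}9(2+7k\xi)\le\frac{2.05}9\cdot\frac{49}{20}(1+k\xi)^2.$$
The last inequality is $(7k\xi-3)^2\ge0$. As $\Lambda+1\le32/9$, we get $(\Lambda+1)|e|^2\le1.99(1+k\xi)^2$. Now (15) gives (17).

Suppose next that $d\le8$. We have $\tilde G^2\le\alpha^2+2\tilde G\langle a,b\rangle$. By Lemma 1,
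$$\tilde G^2\le d\chi G^2+\frac{\tilde G^2}{1+\alpha^2}\le d\chi G^2+1+2(\tilde G\langle a,b\rangle)_+.$$
With $q=|b|^2/H$, this gives
$$|e|^2\le k^2q(d\xi/2+1/H)+2\tilde kq\langle e,a\rangle_+.$$
Take $j=\tilde kq$ if $\langle e,a\rangle>0$, and $j=0$ otherwise. Put $\tilde\lambda=\lambda+j\le2$ and $d'=\max(d,4)$. Since $q+\xi+1/H=1$,
$$|e-ja|^2-j^2\le\frac{d'}4k^2q(2\xi+1/H)\le\frac{d'}{16}k^2(1+\xi)^2\le\frac{d'}{16}(1+k\xi)^2.$$
Also $2\tilde\lambda^2\ge2\lambda^2+6j^2\ge2\lambda^2+(\Lambda+1)j^2$. By (15),
$$\Gamma\ge\big(2-(\Lambda+1)d'/16\big)(1+k\xi)^2\ge3/16.\qquad∎$$

Call an iteration *far* if $\hat h\ge\tau^{-1/20}$. Put $\varepsilon_t=\tau_t^{-1/10}$. This sequence is summable by Lemma 3.

**Lemma 5.** *At every sufficiently late far iteration, there is a model step of size $\eta^\circ=(1-O_*(\varepsilon_t))\eta\le\eta$ such that*
$$(1-O_*(\varepsilon_t))C^\circ\preceq C^+\preceq(1+O_*(\varepsilon_t))C^\circ,\qquad\hat h^+=\hat h^\circ+O_*(\varepsilon_t)\hat h.$$

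*Proof.* On the part of $\mathrm X$ where $|x-\hat x|\le\tau^{-1/4}$, we have $h/\hat h=1+O_*(\tau^{-1/5})$. By Lemma 1, the second and third derivatives of $U/\phi'(\hat h)$ there are $O_*(\tau^{1/20})$ and $O_*(\tau^{1/10})$.

By (12), the $P_i$-probability of the complement decays faster than any power of $\tau$. We have $|\nabla U|\le\phi'(1+|x|)$ and $\|\nabla^2U\|\le\phi'(2+1/h)$, and the bound (13) is polynomial in $\tau$. Hölder's inequality therefore makes the contribution of the complement to (5) negligible. Likewise, the normalization gives $\phi'(\hat h)=1+O_*(\tau^{-1/5})$.

Put $e=\tau^{-3/20}$ and $\rho=1+\sqrt{\hat h}$, and mark the coefficients (14) by $\circ$. Using $n|\hat s-\mathbb E_is|\lesssim\tau^{-1/2}$, we conclude that
$$\frac{|H-H^\circ|}{n^2}+\frac{|w-w^\circ|}n+\|K-K^\circ\|+\frac{|G-G^\circ|}{n\rho}+\frac{|L-L^\circ|}\rho=O_*(e).$$
Since $\eta n^2/B\lesssim1$, the two matrices $M$ differ by $O_*(e)$. Reducing $\eta$ by a factor $1-O_*(e)$ makes the model step admissible and gives the covariance estimate.

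In both steps, $\delta_0$ and $\delta$ are $O_*(n\rho/H^\circ)$, and between the steps they differ by $O_*(en\rho/H^\circ)$. For $\delta$, note that when $m_s<0$, both values vanish unless $|m_s|\le2\max(|\delta_0|,|\delta_0^\circ|)$. Since $n^2+|w^\circ|^2\lesssim H^\circ$, equation (8) gives $|\hat x^+-\hat x^\circ|=O_*(e\rho)$. Thus $|\hat h^+-\hat h^\circ|=O_*(e\rho^2)=O_*(\varepsilon_t\hat h)$. ∎

### 4.3 Proof of Theorem 1

Fix a large $t_*$, so that the errors of Lemma 5 after $t_*$ have a sufficiently small sum. Let $t_0\le t<t_1$ be a maximal block of far iterations in $[t_*,\infty)$, possibly with $t_1=\infty$. The estimates below hold up to and including $t_1$, uniformly over blocks.

Lemma 5 gives $S^+\succeq(1-O_*(\varepsilon_t))S^\circ$ and $D^+=D^\circ+O_*(\varepsilon_t)$. Combine this with items 1 and 2 of Lemma 4, (11), and $S_t^{-1}\succeq(\tau_t-1)I$. We obtain
$$\mathrm{Cond}(S_t)\le2+4\gamma+O(\tau_{t_0}/\tau_t)+o(1),\qquad D_t\le4\gamma+O\big((\tau_{t_0}/\tau_t)^{c\gamma}\big)+o(1),$$
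where $o(1)\to0$ as $t_*\to\infty$. So the hypotheses of item 3 hold as soon as $\tau_t/\tau_{t_0}$ exceeds a constant depending only on $d$. Let $t_2$ be the first such time. Before $t_2$ the sum of the $\theta$'s is $O_*(1)$, so $\hat h_t=O_*(\hat h_{t_0})$.

For $t_2\le j\le t$ in the block, Lemmas 4 and 5 give $\hat h_t\le2\hat h_j$. Item 1 then yields
$$\|C_t^{-1}\|\lesssim\|C_{t_2}^{-1}\|+\tau_t(2+1/\hat h_t).$$
By Lemma 3, there is an absolute $N\ge2$ such that, for large $t_*$,
$$\|C_{t_2}^{-1}\|\le(1-\bar\eta)^{-t_2}\|C_0^{-1}\|\le\tau_{t_0}^N.$$
Once $\tau_t\ge\tau_{t_0}^N$, item 3 therefore gives $\hat h^+\le(1-c\eta/\tau+O_*(\varepsilon_t))\hat h$. Throughout the block,
$$\hat h_t=O_*\Big(\hat h_{t_0}\min\{1,(\tau_{t_0}^N/\tau_t)^c\}\Big).\tag{18}$$

If $t_0>t_*$, the preceding iteration is not far, and (12) gives $\hat h_{t_0}=O_*(\tau_{t_0}^{-1/40})$. Decrease $c$ in (18) so that $cN\le1/40$. Then $\hat h_t=O_*(\tau_t^{-c})$ on all these blocks. The same bound holds on a block starting at $t_*$, and at iterations that are not far. By (12), $J_t=O_*(\tau_t^{-c})$.

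For the mean, (11) and (12) give
$$|m_t-\hat x_t|^2=\frac{n_t^2(A_t)_+^2}{B_t^2}=O_*\Big(\tau_t^{-1}\Big(1+\sum_{j<t}\eta_jJ_j\Big)\Big)=O_*(\tau_t^{-c}).$$
Also $B_t\gtrsim\gamma\sum_{j<t}\eta_j/J_j$, so $1/\mathrm{Cond}(C)\lesssim\tau/B=O_*(\tau^{-c})$. The upper bounds follow from $|\hat x|^2\le2\hat h$, $\|C\|\asymp1/\tau$ and $\tau_t\ge e^{c\bar\eta t}$.

Finally, suppose $J_t=O_*(\rho^t)$ with $0<\rho<1$. By (10) and $\zeta\le\bar\eta$,
$$\eta_t\lesssim dB_tJ_t=O_*\big((\rho/(1-\bar\eta))^t\big).$$
Since $\tau_t\gtrsim1/J_t$, this forces $\rho/(1-\bar\eta)\ge1/\rho$. ∎

### 4.4 Proof of Theorem 2

Throughout, $d$ exceeds a large absolute constant, and $t$ is large depending on all the data. Theorem 1 and its proof give $J\to0$ and $B/\tau\to\infty$. In particular, $\sum\theta=\sum\zeta=\infty$. By Lemma 1, $\chi(h)/\gamma\to1$ and $h\chi'(h)\to0$ in every $L^p(P_i)$.

*Step 1: the shape of $C$.* Put $\Sigma=\operatorname{Tr}S\asymp d/\tau$. Since $\|b(s-\mu)\|_p\lesssim\tau^{-1/2}$, Gaussian concentration gives
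$$|y|=(\mathbb E_0|y|^2)^{1/2}+O(\tau^{-1/2})\quad\text{in every }L^p(P_i).$$
Projecting $y$ onto a large fixed number of coordinates shows that $(\tau|y|^2)^{-1}$ is bounded in $L^{100}(P_i)$. Hence $|y|^2/\mathbb E_0|y|^2$ and its reciprocal are $1+O(\sqrt\gamma)$ in $L^{16}(P_i)$.

We have $J\asymp\mu+\mathbb E_0|y|^2$ and $h\ge\max(s,|y|^2/2)$. With Lemma 2, this gives $\|J/h\|_{3/2}\lesssim1$ for $i=1,2$. From (4) and (5),
$$H=n^2+O(\gamma n^2+\gamma/J),\qquad w=b+O(\gamma n+\gamma/\sqrt J).\tag{19}$$
Together with (10) and $H\ge n^2\mathbb E_2\phi'$, this yields $\Omega\lesssim\gamma H$ and $W\le(1+O(\sqrt\gamma))H$. The right side of (9) is therefore at most $O(\gamma H)$, whether or not $W\le H$. Summing gives $D\lesssim\gamma$.

It follows that $n^2\lesssim\gamma B/\tau$ and $k|w|^2/H\lesssim\gamma$, so $\hat K=I+O(\gamma)$. Thus
$$(1-O(\gamma\theta))(S-\eta S^2)\preceq S^+\preceq S-\eta S^2.$$
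The map $r\mapsto r-\eta r^2$ increases for $\eta r\le1/2$, so
$$\mathrm{Cond}(S^+)-1\le(1-\theta)(\mathrm{Cond}(S)-1)+O(\gamma\theta).$$
Hence eventually $T=\theta(I+O(\gamma))$, and each step multiplies $\|S\|$ and $\Sigma$ by $1-\theta+O(\gamma\theta)$.

Finally, (19) gives $B^+-B\lesssim\eta(\gamma B/\tau+\gamma^2\tau)$, so $B\lesssim\gamma^2\tau^2$. With $r^2=\gamma\tau/B$, we have shown
$$n\lesssim\gamma/r,\qquad d/\tau\lesssim r^2,\qquad k|w|/H\lesssim r.\tag{20}$$

*Step 2: the mode reaches the boundary.* For a large absolute constant $c_1$, put
$$\Phi=\max\{|a|/r,\ c_1(1+A_-/\tau)\}.$$
By Lemma 2, $\gamma\mu/r^2=B\mu/\tau\lesssim(A_-+\sqrt B)/\tau\lesssim\Phi/c_1$. Thus $n\mu\lesssim r\Phi/c_1$, and
$$J\lesssim\mu+|a|^2+n^2\mu^2+d/\tau\lesssim r^2\Phi^2/\gamma.$$
From (5) and (19),
$$\begin{aligned}G_0&=1+\langle a,b\rangle+O\big(\gamma(1+n\sqrt J+n^2\mu)\big)=1+O(\gamma\Phi),\\ L_0&=a+O\big(\gamma(\sqrt J+n\mu)\big)=a+O(\sqrt\gamma\,r\Phi).\end{aligned}$$
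Since $r/r^+\le1+\zeta$, equations (7), (19) and (20) give
$$\frac{|a^+|}{r^+}\le(1+\zeta)\Big((1-\theta)\frac{|a|}r+O\big(\theta(1+\sqrt\gamma\,\Phi)\big)\Big),\qquad\zeta\lesssim\theta(\gamma+r^2/J).$$

Choose $c_1$ large, and then $d_0$ large. If $|a|/r\ge\Phi/2$, then $2J\ge|a+b\mu|^2\gtrsim r^2\Phi^2$, and so $|a^+|/r^+\le(1-\theta/2)\Phi$. Otherwise $|a^+|/r^+\le0.8\Phi$. By (7), the second entry of $\Phi^+$ is at most
$$\frac{\tau\Phi+\eta c_1(1+O(\gamma\Phi))}{\tau+\eta}.$$
Altogether $\Phi^+\le(1-c\theta)\Phi+O(\theta)$, so eventually $\Phi\lesssim1$.

Consequently $G_0=1+O(\gamma)$, $A\asymp\tau$ and $\mu\le1/A\lesssim\gamma J$. Also $J\lesssim r^2$ and $n\lesssim\gamma/\sqrt J$. Hence $h/J$ and $J/h$ are $1+O(\sqrt\gamma)$ in $L^{16}(P_i)$, and
$$2J=(1+O(\gamma))(|a|^2+\Sigma),\qquad H=(1+O(\sqrt\gamma))\gamma/J,\qquad\theta/\zeta\asymp J/r^2\lesssim1.\tag{21}$$

*Step 3: the normal and tangential directions decouple.* Put $\Xi=|a|+J|b|/\gamma$, so that $a+bs=a+O(\gamma\Xi)$ in every $L^p(P_i)$. Let $F$ be $\phi'$ or $J\phi''/\gamma$. Then $F(h)=1+O(\sqrt\gamma)$ in $L^8(P_i)$.

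Reflecting $z$ to $-z$ preserves the law and changes $h$ by $-2\langle a+bs,z\rangle$. By Lemma 1, the supremum of $J|F'|$ between the two values of $h$ is bounded in $L^4$. Averaging over the reflection gives
$$|\mathbb E_i[F(h)z]|\lesssim J^{-1}\|\langle a+bs,z\rangle\|_4\|z\|_4\lesssim\frac{\sqrt d\,\Xi}{\tau J}\lesssim\sqrt\gamma\,\Xi.$$
The same bound holds with an extra factor $1+s$. Substitution in (5) yields
$$L_0=a+O(\sqrt\gamma\,\Xi),\qquad w=b+(\gamma/J)\big(a+O(\sqrt\gamma\,\Xi)\big).\tag{22}$$
Therefore
$$\begin{aligned}a^+&=(1-\kappa\theta)a-k\theta Jb/\gamma+O(\sqrt\gamma\,\theta\Xi),\\ b^+&=(1-\kappa\theta)b-(\gamma\theta/J)\big(\kappa a+O(\sqrt\gamma\,\Xi)\big).\end{aligned}$$

Put $\rho_a=|a|/\sqrt\Sigma$, $\rho_b=|b|/\sqrt{2\gamma\|S\|B}$ and $\sigma(\rho)=\rho/\sqrt{1+\rho^2}$. By (21), up to factors $1+O(\sqrt\gamma)$,
$$\frac{J|b|}{\gamma\sqrt\Sigma}=\sqrt{\theta/\zeta}\;\rho_b\sqrt{1+\rho_a^2},\qquad\frac{\gamma|a|}{J\sqrt{2\gamma\|S\|B}}=\sqrt{\zeta/\theta}\;\sigma(\rho_a).$$
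Use $\kappa\theta\le1$, convexity of the square, and $\theta\lesssim\zeta$. With $\omega=\zeta/(1-\theta)\le1$, we obtain
$$\begin{aligned}(\rho_b^+)^2&\le(1-\omega)\rho_b^2+\omega\,\sigma(\rho_a)^2+O(\sqrt\gamma\,\zeta)\big(\rho_b^2+\sigma(\rho_a)^2\big),\\ \sqrt{1-\theta}\,\rho_a^+&\le\big(1-\kappa\theta+O(\sqrt\gamma\,\theta)\big)\rho_a+\theta\big(\kappa\sqrt{\theta\zeta}+O(\sqrt\gamma)\big)\rho_b\sqrt{1+\rho_a^2}.\end{aligned}$$

Let $\bar\sigma=\limsup\sigma(\rho_a)\le1$. The first inequality gives $\limsup\rho_b\le1.01\bar\sigma$. Suppose $\bar\sigma>0$, and choose $\rho$ with $\sigma(\rho)=\bar\sigma/1.01$. Then eventually
$$\rho_b\sqrt{1+\rho_a^2}\le1.05\max(\rho,\rho_a).$$
For $\theta,\zeta\le1/2$ we have
$$\kappa(1-\sqrt{\theta\zeta})\ge3/4,\qquad\kappa\sqrt{\theta\zeta}\le1,\qquad\sqrt{1-\theta}\ge1-0.6\theta.$$
The second inequality therefore gives $\rho_a^+\le(1-\theta/20)\max(\rho,\rho_a)$. Hence $\limsup\rho_a\le\rho$, contradicting the choice of $\rho$.

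Thus $\rho_a,\rho_b\to0$. By (22), $|w|^2/H\to0$, so the off-diagonal block of $M$ tends to zero.

*Step 4: the normal direction sets the step size.* Put $Z=\|S\|\Sigma B/(2\gamma)$. By (21) and Steps 1 and 3,
$$\theta/\zeta=(1+O(\sqrt\gamma))Z,\qquad Z^+\le Z\,\frac{1-1.2\theta}{1-\zeta}.$$
If $\theta\ge0.9\zeta$, then $\theta\gtrsim\bar\eta$ by (10), and $Z^+\le(1-0.08\theta)Z$. If instead $q=\theta/\zeta<0.9$, then
$$Z^+\le(1+O(\sqrt\gamma))\,q\big(1+k(1-1.2q)\big)\le0.91,$$
because $0\le k\le1$ and $q(2-1.2q)\le5/6$. Hence eventually $Z\le0.91$ and $(1+2\gamma)\theta<\zeta$. Since $\lambda_{\max}(M)=\bar\eta$, Step 3 implies $\zeta\to\bar\eta$. This proves the claim about $v^TCv=1/B$.

Now $J\asymp d/\tau$ and $H\asymp\gamma^2\tau$, so (7) gives $B\asymp\gamma^2\tau^2$. Thus $\tau_t^{-1/t}\to\sqrt{1-\bar\eta}$. The remaining claims follow from $\|C\|\asymp1/\tau$, $\|C^{-1}\|\asymp B$ and $\beta=A/\sqrt B$. ∎

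## 5 Summary and Discussion

Together with [3, Theorem 2], Theorem 1 establishes linear convergence of the algorithm (2) for all $\alpha\ge0$ and all $\bar\eta\in(0,1/2]$. The case $\alpha=0$ turns out to be exceptional. For $\alpha>0$ and $d\ge2$, the covariance matrix does not become proportional to the inverse Hessian, but flattens against the boundary. Arnold and Hansen [5] reduce the variance along the constraint normal by a separate mechanism; here this effect arises from the natural gradient itself.

Theorem 2 also has a practical consequence. In high dimension the mean approaches the optimum from the infeasible side, at a distance of order $d$ standard deviations from the boundary. A Gaussian sample is then feasible with probability $e^{-\Theta(d^2)}$. An implementation that tracks this model should therefore draw the normal coordinate directly from its truncated law rather than by repeated resampling.

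Several questions remain. We have not computed $c$ or $d_0$, and for $2\le d<d_0$ we determine the convergence exponent of $J^t$ only up to an absolute factor. Like the convergence theorem of [3], our results concern an infinite population, the weight (1) and a single constraint. Without constraints, linear convergence with finitely many samples is known for a Hessian-estimating strategy on convex quadratics [9]. Finite populations, quantile-based weights and several active constraints are not covered by the present analysis.
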